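\documentclass[10pt]{article}
\usepackage{amsmath,amssymb}

\def\E{{\mathbb E}}
\def\P{{\mathbb P}}
\def\d{{\bf d}}
\def\e{{\sf e}}
\def\CF{{\cal F}}
\def\CT{{\cal T}}
\def\dd{\xrightarrow{(d)}}
\newtheorem{theorem}{Theorem}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{lemma}[theorem]{Lemma}
\newenvironment{proof}{\noindent{\bf Proof.} }{~$\Box$\medskip}

\begin{document}

\title{The height of a random tree with arbitrary prescribed degrees}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Let $H$ be the height of a uniform rooted tree $T$ whose $n$ vertices have prescribed numbers of children $d_1,\dots,d_n$, with $\sigma^2=\sum d_i(d_i-1)>0$. Let $m$ be the first generation at which the Galton--Watson process with the empirical offspring distribution has survival probability at most $1/\sigma$. With no other assumption, we show that $\sigma(H-m)/n$ has exponential tails with universal constants, and we determine the upper tail up to logarithmic corrections. When $\sigma\to\infty$ and $\sigma=o(n)$, we find all the limit laws of this variable. If $\max d_i=o(\sigma)$, the limit is an affine function of the maximum of the Brownian excursion, and all exponential moments converge. We also prove that $(\sigma/n)T$ converges to the Brownian tree in the Gromov--Hausdorff sense if and only if $\max d_i=o(\sigma)$ and $m\sim 2n/\sigma$.
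\end{abstract}

\section{Introduction}

A degree sequence of size $n$ is a list $\d=(d_1,\dots,d_n)$ of non-negative integers with sum $n-1$. We write $\CT_\d$ for the set of rooted trees on $\{1,\dots,n\}$ in which the vertex $i$ has $d_i$ children. Its cardinality is
\begin{equation}\label{count}
\#\CT_\d=\frac{(n-1)!}{d_1!\cdots d_n!}.
\end{equation}
Let $T$ be uniform in $\CT_\d$ and let $H$ be its height. A uniform plane tree with the same degrees has the same height distribution, so $H$ may also be viewed as the maximum of the Dyck path that follows the contour of this plane tree. Every Galton--Watson tree conditioned on its size is a mixture of these models. Put
\[
\sigma=\Big(\sum_{i=1}^n d_i(d_i-1)\Big)^{1/2},\qquad s=\frac n\sigma .
\]
We assume throughout that $\sigma>0$, which only excludes paths. Then $\sigma\ge\sqrt2$ and $s>1$.

Two more quantities will describe $H$. The first one is
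\[
m=\min\{k:\ q_k\le 1/\sigma\},\qquad\textrm{where}\quad q_0=1,\quad q_{k+1}=1-\frac1n\sum_{i=1}^n(1-q_k)^{d_i}.
\]
Here $q_k$ is the probability that the Galton--Watson process with offspring distribution $\frac1n\sum\delta_{d_i}$ is alive at generation $k$. The second one is
\[
p_j=\binom{n-1}{j}^{-1}\sum_{i_1<\dots<i_j}d_{i_1}\cdots d_{i_j},
\]
with $p_0=1$ and $p_j=0$ for $j\ge n$. Our first result locates the height for every degree sequence.

\begin{theorem}\label{T1}
There are universal constants $c,C>0$ such that the following holds for every degree sequence with $\sigma>0$.

(a) For every $x\ge0$,
\begin{equation}\label{tails}
\P(H\le m-xs)\le C\exp(-e^{cx}),\qquad \P(H\ge m+xs)\le Ce^{-cx}.
\end{equation}
Moreover $|\E H-m|\le Cs$ and $cm\le \E H\le Cm$.

(b) For every $j\ge1$ with $p_j>0$, setting $u_j=3+\log(1/p_j)$,
\begin{equation}\label{sharp}
\P(H\ge m+j+Cs)\le Cu_j^2\,p_j,\qquad \P(H\ge m+j-Cs\log u_j)\ge p_j/2 .
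\end{equation}
\end{theorem}

No constant multiplies $m$ or $j$ in (\ref{tails}) and (\ref{sharp}). In particular, $H/m\to1$ in probability whenever $m/s\to\infty$.

We turn to the fluctuations. Consider a sequence of degree sequences, each arranged in non-increasing order, such that
\begin{equation}\label{hyp}
\sigma\to\infty,\qquad s\to\infty,\qquad d_i/\sigma\to\theta_i\quad\textrm{for every }i\ge1 .
\end{equation}
Since $d_i\le\sigma+1$, the last condition can always be met along a subsequence. Set $\theta_0=(1-\sum_{i\ge1}\theta_i^2)^{1/2}$. Given independent Poisson processes $\Pi_0,\Pi_1,\dots$ of rate one, define
\[
R_\theta(t)=\Pi_0(\theta_0^2t^2/2)+\sum_{i\ge1}\big(\Pi_i(\theta_it)-1\big)_+ ,
\]
\[
\psi(t)=\E R_\theta(t)=\theta_0^2t^2/2+\sum_{i\ge1}\big(e^{-\theta_it}-1+\theta_it\big).
\]
Let $\lambda_\theta=\sum_{i\ge1}\theta_i$ if $\theta_0=0$, and $\lambda_\theta=+\infty$ otherwise. We denote the normalized Brownian excursion by $\e$.

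\begin{theorem}\label{T2}
Under (\ref{hyp}),
\begin{equation}\label{limit}
\frac{H-m}{s}\dd Z_\theta:=\int_0^\infty\Big(\frac1{1+R_\theta(t)}-\frac{{\bf 1}_{t>1}}{\psi(t)}\Big)dt .
\end{equation}
The integral converges absolutely almost surely, and $Z_\theta$ is not constant. The expectation $\E\, e^{\lambda(H-m)/s}$ converges to $\E\, e^{\lambda Z_\theta}<\infty$ if $\lambda<\lambda_\theta$, and tends to infinity if $\lambda>\lambda_\theta$.

In particular, under the sole assumption $\max_i d_i=o(\sigma)$, we have for every real $\lambda$
\begin{equation}\label{brown}
\E\exp\Big(\lambda\,\frac{H-m}{s}\Big)\longrightarrow \E\exp\big(\lambda(2\max\e-2)\big).
\end{equation}
\end{theorem}

The proof gives the identity in law
\begin{equation}\label{ident}
2\max\e\ \stackrel{(d)}{=}\ \int_0^\infty\frac{dt}{1+\Pi_0(t^2/2)} .
\end{equation}
The number $m$ also decides whether the whole tree has a scaling limit. Write $s^{-1}T$ for the rooted metric space obtained by dividing the graph distance by $s$. By the Brownian tree we mean the real tree coded by $2\e$, see Aldous \cite{ALD}.

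\begin{theorem}\label{T3}
Under (\ref{hyp}), the following are equivalent for the rooted Gromov--Hausdorff topology on compact metric spaces:

(i) the sequence $s^{-1}T$ is tight;

(ii) it converges in distribution, to a limit whose law depends only on $\theta$;

(iii) $J:=\int_1^\infty dt/\psi(t)$ is finite and $m/s\to J$.

\noindent For an arbitrary sequence of degree sequences with $\sigma>0$, $s^{-1}T$ converges in distribution to the Brownian tree if and only if $\max_id_i=o(\sigma)$ and $m/s\to2$.
\end{theorem}

Finally, averaging Theorem \ref{T1} over the degrees gives the exact Gaussian exponent for conditioned Galton--Watson trees, under a second moment assumption only.

\begin{corollary}\label{C4}
Let $H_n$ be the height of a Galton--Watson tree with offspring mean $1$ and variance $\gamma\in(0,\infty)$, conditioned to have $n$ vertices. Here $n\to\infty$ along the values for which this conditioning is possible. If $x\to\infty$ and $x=o(\sqrt n)$, then
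\[
\P(H_n\ge x\sqrt n)=\exp\big(-(1+o(1))\gamma x^2/2\big).
\]
\end{corollary}

\subsection{Relations with earlier work on heights of random trees}

Khorunzhiy and Marckert \cite{KM} proved the convergence of all exponential moments of the rescaled maximum of a uniform Dyck path, that is, of the height of a uniform plane tree. They needed it to justify estimates of high moments of Wigner matrices. Formula (\ref{brown}) is the counterpart of their theorem for all degree sequences with $\max d_i=o(\sigma)$.

Conditioned Galton--Watson trees have been treated one regime at a time. Analytic methods give precise results under exponential moment assumptions \cite{FO,FGOR}. For finite variance, Addario-Berry, Devroye and Janson \cite{ADJ} proved a sub-Gaussian bound with an unspecified constant in the exponent. Kortchemski obtained tail bounds in the stable case \cite{K2} and the logarithmic height in the condensation case \cite{K1}. Addario-Berry, Donderwinkel and Kortchemski \cite{ADK} found the first order of the height in the Cauchy case.

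For prescribed degrees, Broutin and Marckert \cite{BM} proved convergence to the Brownian tree when the empirical degree distribution converges together with its variance. The role of $s$ as the scale of typical distances is known, see \cite{BR,MAR}. The closest results to ours are upper bounds. Addario-Berry and Donderwinkel \cite{AD} showed, among other estimates, that $\P(H>x\sqrt n)\le Ce^{-c\delta x^2}$, where $\delta$ is the proportion of vertices that do not have exactly one child. Blanc-Renaudie \cite{BR} bounded the height from above, up to a constant factor, by an integral close to the one in (\ref{slope}) below, with a corresponding tail bound. He also proved convergence to inhomogeneous continuum random trees under a sufficient condition of the same kind as (iii). The condition $J<\infty$ is the compactness criterion for these trees, conjectured in \cite{AMP} and proved in \cite{BR2}. The main new content of Theorem \ref{T3} is therefore the necessity of (iii).

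To our knowledge, a centering of $H$ valid for all degree sequences, the two-sided estimate (\ref{sharp}) and the general limit law (\ref{limit}) were not known.

\section{Proofs of the Theorems}

Limit laws for heights are often deduced from the convergence of the rescaled tree. That route cannot give Theorem \ref{T2}, which also holds when $s^{-1}T$ is not tight.

\medskip
\noindent{\bf Remark.} {\it Let $b$ vertices have $D$ children and all the others at most one, with $b,D\to\infty$ and $bD=o(n)$. Comparing the recursion for $q_k$ with an integral gives
\[
\frac ms\sim\frac1{\sqrt b}\int_{1/\sqrt b}^{D}\frac{dz}{e^{-z}-1+z}\sim 2+\frac{\log D}{\sqrt b}.
\]
If $b=o(\log^2D)$, the height is much larger than $s$, and yet (\ref{brown}) holds.}
\medskip

We count instead the rounds needed to erase $T$ when all the leaves are removed at each round. A classical code turns this procedure into the iteration of a single monotone random function, which comes from the birthday problem. The recursion for $q_k$ is the averaged version of this iteration. We show that the two stay close until $O(s)$ vertices are left, and then study the last rounds directly.

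Unless stated otherwise, $c$ and $C$ are positive universal constants that may change from line to line.

\subsection{From trees to words}

The condition $\sigma>0$ is not used in this subsection. A leaf is a vertex without children. Let $T^{(0)}=T$, and let $T^{(k+1)}$ be obtained by deleting all the leaves of $T^{(k)}$. Let $V_k$ be the vertex set of $T^{(k)}$ and $Y_k=\#V_k$. Thus $V_k$ consists of the vertices having a descendant $k$ generations later. The sequence $(Y_k)$ decreases strictly from $Y_0=n$ to $Y_H=1$, and vanishes afterwards.

We associate with $T$ a word $w=w_1\cdots w_{n-1}$. For each $k<H$, we list the leaves of $T^{(k)}$ in increasing order and write their parents in the positions $Y_{k+1},\dots,Y_k-1$. Up to the order of reading, this is Neville's second code \cite{NEV}. Deo and Micikevicius \cite{DM} used a code of this kind to compute the diameter of a tree. For $0\le j\le n-1$, put
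\[
L(j)=\#\{w_1,\dots,w_j\},\qquad R(j)=j-L(j).
\]
Both functions are non-decreasing, and $R$ counts the repeats.

\begin{lemma}\label{code}
The map $T\mapsto w$ is a bijection from $\CT_\d$ onto the set of words in which each letter $i$ occurs $d_i$ times. For $k\le H$, the word of $T^{(k)}$ is $w_1\cdots w_{Y_k-1}$, and
\begin{equation}\label{rec}
Y_{k+1}=L(Y_k-1),\qquad\textrm{that is}\qquad Y_k-Y_{k+1}=1+R(Y_k-1).
\end{equation}
\end{lemma}

\begin{proof}
By construction the first $Y_k-1$ letters form the word of $T^{(k)}$. They list the parents of its non-root vertices. Hence
\begin{equation}\label{sets}
V_0=\{1,\dots,n\},\qquad V_{k+1}=\{w_1,\dots,w_{\#V_k-1}\},
\end{equation}
which gives (\ref{rec}). It also shows that $w$ determines the sets $V_k$, and then the parent of every vertex.

Conversely, take any word with the prescribed multiplicities and define sets by (\ref{sets}). By induction they are nested, and they decrease strictly until a single vertex is left. Give the elements of $V_k\setminus V_{k+1}$, in increasing order, the parents written in the positions $\#V_{k+1},\dots,\#V_k-1$. These parents belong to $V_{k+1}$, so we obtain a tree of $\CT_\d$ rooted at the last vertex. In this tree $V_k$ spans a subtree whose set of non-leaves is $V_{k+1}$. Its word is therefore the one we started from.
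\end{proof}

So $w$ is a uniform word, and $\P(R(j)=0)=p_j$ for $j\le n-1$.

Let $\CF_k$ be generated by $Y_k$ and the letters $w_i$ with $i\ge Y_k$. By (\ref{sets}), permuting the first $Y_k-1$ letters changes none of the sets $V_0,\dots,V_{k+1}$. These sets and the degrees of $T^{(k)}$ are thus $\CF_k$-measurable. Given $\CF_k$, the first $Y_k-1$ letters are in uniform order. By Lemma \ref{code}, on $\{Y_k\ge1\}$,
\begin{equation}\label{markov}
\textrm{given $\CF_k$, the tree $T^{(k)}$ is uniform among the trees with its degrees.}
\end{equation}

\begin{lemma}\label{leaf}
For all $k\ge0$, $j\ge1$ and $M>0$,
\[
\P(H\ge j)\ge p_j,\qquad \P(H\ge k+j)\le \P(Y_k-Y_{k+1}>M)+Mp_j .
\]
\end{lemma}

\begin{proof}
We may assume $j\le n-1$. We first recall the law of the depth of a fixed leaf $\ell$ (compare \cite{AD,BR}). Consider the trees in which the $j$ nearest ancestors of $\ell$ are given distinct non-leaves $i_1,\dots,i_j$, in this order. Contract $\ell,i_1,\dots,i_j$ into one vertex. We get a tree on $n-j$ vertices, together with a partition of the children of the new vertex into groups of sizes $d_{i_1}-1,\dots,d_{i_j}-1$. This operation is bijective. By (\ref{count}), these trees have total probability $d_{i_1}\cdots d_{i_j}(n-1-j)!/(n-1)!$. Summing, $\ell$ has depth at least $j$ with probability $p_j=\P(R(j)=0)$. The first inequality follows.

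If $H\ge k+j$, then $Y_k>j$ and one of the $Y_k-Y_{k+1}$ leaves of $T^{(k)}$ has depth at least $j$. By (\ref{markov}) and the first part, on $\{Y_k>j\}$ each leaf has this property with conditional probability $\P(R(j)=0\,|\,\CF_k)$. A union bound on the event $\{Y_k-Y_{k+1}\le M\}\in\CF_k$ gives the second inequality.
\end{proof}

\subsection{From words to independent marks}

Give each letter $i$ a set of $d_i$ marks, all the marks being independent and uniform on $[0,n]$. Reading the letters in the order of their marks produces the uniform word $w$. Let $B_i(y)$ be the number of marks of $i$ in $[0,y]$, and $B(y)=\sum_iB_i(y)$. The process $B$ is independent of $w$, and
\begin{equation}\label{sums}
L(B(y))=\sum_i\min(B_i(y),1),\qquad R(B(y))=\sum_i(B_i(y)-1)_+ .
\end{equation}
These sums of independent variables have means $g(y)$ and $\rho(y)-y/n$, where
\[
g(y)=\sum_i\big(1-(1-y/n)^{d_i}\big),\qquad \rho(y)=y-g(y),\qquad 0\le y\le n .
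\]
Note that $nq_k=g^{\circ k}(n)$. So $m$ is the number of iterations of $g$ needed to bring $n$ into $[0,s]$.

The functions $g$ and $\rho$ vanish at $0$, are increasing, and are $1$-Lipschitz. We have $\rho'(0)=1/n$, and $\rho''=-g''$ is non-negative and non-increasing, with $\rho''(0)=s^{-2}$. Consequently $\rho(y)/y$ is non-decreasing, and
\begin{equation}\label{rho1}
\rho(y)\le 1+\frac{y^2}{2s^2},\qquad \rho(y/2)\ge\rho(y)/4 .
\end{equation}
Since $d_i-2\le\sigma$ and $\sigma\ge\sqrt2$, we also have $\rho(s)\ge\sum_i\P(B_i(s)=2)\ge\frac12(1-1/\sigma)^\sigma\ge\frac1{12}$. Hence
\begin{equation}\label{rho2}
\rho(y)\ge \frac{y}{12s}\qquad\textrm{for } s\le y\le n .
\end{equation}

\begin{lemma}\label{conc}
Let $v(y)=\min(g(y),\rho(y))$. There is a universal $C_1\ge1$ such that, for every $u\ge1$, the event
\[
\Omega_u=\Big\{|L(y-1)-g(y)|\le C_1\big(u+u^{1/4}v(y)^{3/4}\big)\textrm{ for all }y\in\{1,\dots,n\}\Big\}
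\]
has probability at least $1-e^{-u}$.
\end{lemma}

\begin{proof}
Every summand $X$ in (\ref{sums}) satisfies
\begin{equation}\label{mgf}
\log\E\, e^{\lambda(X-\E X)}\le C\lambda^2\,\E X\qquad\textrm{for }|\lambda|\le1 .
\end{equation}
This is standard for Bernoulli and binomial variables, also for $|\lambda|\le2$. Let $X=(\beta-1)_+$ with $\beta$ binomial. If $\E\beta>2$, write $X=\beta-\min(\beta,1)$, and use the Cauchy--Schwarz inequality and $\E X\ge\E\beta/2$. Suppose $\E\beta\le2$. Given $\beta\ge2$, the number of successes after the second one is stochastically smaller than an unconditioned copy of $\beta$. Therefore
\[
\E(X^2e^X)\le\P(\beta\ge2)\,\E\big((1+\beta)^2e^{1+\beta}\big)\le C\,\E X ,
\]
and (\ref{mgf}) follows from $e^{\lambda X}\le1+\lambda X+\lambda^2X^2e^X$.

Fix an integer $y\in[1,n]$ and let $z=n(y-1)/(n-1)\in[y-1,y]$. The binomial variable $B(z)$ has the integer mean $y-1$, which is then also a median \cite{KB}. As $B(z)$ is independent of $w$ and $L$ is monotone, each upper or lower tail probability of $L(y-1)$ is at most twice that of $L(B(z))$. The same holds for $R$. Chernoff's bound and (\ref{mgf}) now show that, for $t\ge1$, each of the inequalities
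\[
|L(y-1)-g(y)|\le C\big(\sqrt{tg(y)}+t\big),\qquad |R(y-1)-\rho(y)|\le C\big(\sqrt{t\rho(y)}+t\big)
\]
fails with probability at most $4e^{-t}$.

For each integer $l\ge0$, take $t=u+3+2\log(l+2)$. Apply the first inequality to the smallest and the largest integer $y$ with $\lfloor g(y)\rfloor=l$, when these exist. Apply the second one in the same way to $\lfloor\rho(y)\rfloor=l$. The total probability of failure is at most $16e^{-u-3}\sum_l(l+2)^{-2}\le e^{-u}$. By monotonicity the bounds extend to the intermediate values of $y$, with a larger $C$. To conclude, observe that $\sqrt{t(l+1)}+t\le C(u+u^{1/4}l^{3/4})$, and that $L(y-1)-g(y)=\rho(y)-R(y-1)-1$.
\end{proof}

\subsection{From the random recursion to the deterministic one}

We need a concave clock that each application of $g$ lowers by exactly one. The classical linearization of Koenigs supplies it. Let $\mu=g'(0)=1-1/n$. The functions $\mu^{-k}g^{\circ k}$ are increasing and concave, and they decrease with $k$ to a limit $\kappa$. At a fixed $y>0$, the ratio of two consecutive terms is positive and equals $1-O(\mu^k)$, so $\kappa(y)>0$. The function $\tau=\log\kappa/\log(1/\mu)$ is thus non-decreasing and concave on $(0,n]$, and
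\[
\tau(g(y))=\tau(y)-1 .
\]
For $0<a<b\le n$, the difference $\tau(b)-\tau(a)$ is then within $1$ of the number of iterations of $g$ needed to bring $b$ into $[0,a]$. In particular,
\begin{equation}\label{mtau}
|m-(\tau(n)-\tau(s))|\le1 .
\end{equation}
By concavity, the slope of $\tau$ on $[a,b]$ is at most its slope on $[g(a),a]$, which is $1/\rho(a)$. Subdividing $[a,b]$, we obtain
\begin{equation}\label{slope}
0\le\tau(b)-\tau(a)\le\int_a^b\frac{dy}{\rho(y)}\le\frac{b-a}{\rho(a)} .
\end{equation}

For $K\ge1$, let $\nu_K=\min\{k:\ Y_k\le Ks\}$. Clearly $\nu_K\le H$. The next lemma is the main estimate.

\begin{lemma}\label{key}
There is a universal $A\ge3$ such that, for $u\ge1$ and $K\ge Au$, the following holds on $\Omega_u$. If $Ks<n$, then
\begin{equation}\label{key1}
\big|\nu_K-(\tau(n)-\tau(Ks))\big|\le1+Cs\,(u/K)^{1/4}.
\end{equation}
In all cases,
\begin{equation}\label{key2}
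m-Cs\log K\le\nu_K\le m+Cs .
\end{equation}
\end{lemma}

\begin{proof}
Let $a=Ks$ and $\delta=(12u/K)^{1/4}$. We choose $A$ so that $\delta\le1/(8C_1)$. Suppose first that $a<n$. By (\ref{rho2}), $u\le\delta^4\rho(a)\le\delta^4a$.

We begin with a single step. Take an integer $y\in(a,n]$, and write $y'=L(y-1)$, $z=g(y)$ and $v=v(y)$. Assume that $\max(y',z)>a$. Then $z\ge a/2$, since otherwise $\Omega_u$ would give $y'\le a/2+2C_1\delta a<a$. Both $z$ and $\rho(y)$ are at least $\rho(a)z/a$. Therefore $u/v\le\delta^4a/z\le1$, and
\[
|y'-z|\le\eta v,\qquad\textrm{where }\ \eta=2C_1\delta\,(a/z)^{1/4}\le1/2 .
\]
It follows that $z/2\le y'\le 3z/2$ and $y-y'\ge\rho(y)/2$. By (\ref{slope}) and (\ref{rho1}),
\[
|\tau(y')-\tau(z)|\le\frac{\eta v}{\rho(z/2)}\le\frac{4\eta v}{\rho(z)} .
\]
We claim that $v/\rho(z)\le48s\rho(y)/y$. If $z\ge y/2$, then $v\le\rho(y)\le4\rho(z)$, and the claim follows from (\ref{rho2}). If $z<y/2$, then $\rho(y)/y>1/2$, while $v\le z\le12s\rho(z)$ because $z\ge a/2\ge s$. This proves the claim.

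Now use $\tau(z)=\tau(y)-1$, then $\rho(y)\le2(y-y')$, and then $1-r\le4(1-r^{1/4})$ for $r\in[0,1]$. We get
\begin{equation}\label{step}
|\tau(y)-\tau(y')-1|\le C\delta s\Big(\frac a{y'}\Big)^{1/4}\Big(1-\frac{y'}y\Big)
\le C\delta s\Big[\Big(\frac a{y'}\Big)^{1/4}-\Big(\frac ay\Big)^{1/4}\Big].
\end{equation}

Write $\nu=\nu_K\ge1$. For $k\le\nu-2$ we have $Y_{k+1}>a$, so (\ref{step}) applies to $(y,y')=(Y_k,Y_{k+1})$. The sum telescopes:
\[
|\tau(n)-\tau(Y_{\nu-1})-(\nu-1)|\le C\delta s .
\]
For the last step, take $y=Y_{\nu-1}$, so that $y'\le a<y$. If $z\le a$, then $\tau(y)\le\tau(a)+1$. If $z>a$, then (\ref{step}) applies, and $y'\ge a/2$. In both cases $0\le\tau(y)-\tau(a)\le1+C\delta s$. This proves (\ref{key1}).

By (\ref{rho2}) and (\ref{slope}), $0\le\tau(\min(a,n))-\tau(s)\le12s\log K$. Together with (\ref{mtau}), this yields (\ref{key2}): we use (\ref{key1}) if $a<n$, and $\nu_K=0$ if $a\ge n$.
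\end{proof}

\subsection{Proof of Theorem \ref{T1}}

We start with (b). Let $u=u_j$, so that $\P(\Omega_u^c)\le e^{-3}p_j$.

By (\ref{key2}), there is a deterministic integer $k\le m+Cs$ such that $Y_k\le Aus$ on $\Omega_u$. On this event $\rho(Y_k)\le Cu^2$ by (\ref{rho1}), and the definition of $\Omega_u$ gives $Y_k-Y_{k+1}\le Cu^2$. Lemma \ref{leaf} with $M=Cu^2$ proves the first bound in (\ref{sharp}).

For the second bound, we work on the event $\Omega_u\cap\{R(j)=0\}$, which has probability at least $p_j/2$. There $L(j)-g(j+1)=\rho(j+1)-1$, so the definition of $\Omega_u$ forces $\rho(j+1)\le Cu$. By (\ref{rho2}),
\begin{equation}\label{ju}
j+1\le A'u_js
\end{equation}
for a universal $A'\ge A$. Take $K=A'u$. Since $L(j)=j$, the inequality $Y_k\ge j+1$ implies $Y_{k+1}\ge j$. The sequence $(Y_k)$ therefore visits the value $j$, and by (\ref{ju}) it does so no earlier than $\nu_K$. From then on it decreases by one at each step. Hence
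\[
H\ge\nu_K+j-1\ge m+j-Cs\log u ,
\]
which completes the proof of (b).

We now prove (a). For $u\ge1$, the bound (\ref{key2}) gives $\P(H<m-Cs\log(Au))\le e^{-u}$. The choice $u=e^{cx}$ yields the first inequality in (\ref{tails}). The deterministic bound (\ref{ju}) says that $p_j\le e^{3-j/(A's)}$. Also $u_j^2p_j\le C\sqrt{p_j}$, and $H<j$ when $p_j=0$. So the second inequality in (\ref{tails}) follows from (b). Integrating both gives $|\E H-m|\le Cs$.

To obtain $cm\le\E H\le Cm$, it remains to check that $m$ and $\E H$ are both at least $cs$. As $\rho\le2$ on $[0,\sqrt2s]$, we have $s\ge g^{\circ m}(\sqrt2s)\ge\sqrt2s-2m$, so $m\ge s/5$. For $j=\lceil s/4\rceil$, a union bound over pairs of positions gives
\[
\P(H\ge j)\ge p_j\ge1-\binom j2\frac{\sigma^2}{(n-1)(n-2)}\ge\frac12 .\qquad\Box
\]

\subsection{From marks to Poisson processes: proof of Theorem \ref{T2}}

We assume (\ref{hyp}). Call a position $j$ a repeat of rank $r\ge2$ if $w_j$ is the $r$th occurrence of its letter. Likewise, give rank $r$ to the jump of $R_\theta$ caused by the $r$th point of $\Pi_i$, $i\ge1$, and rank $2$ to the jumps caused by $\Pi_0$. The following lemma is the version without replacement of the birthday limit theorem of Camarri and Pitman \cite{CP}.

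\begin{lemma}\label{birthday}
On every bounded interval, the point process of the repeats, with positions divided by $s$ and marked by their ranks, converges in distribution to that of the jumps of $R_\theta$. Moreover $\rho(ts)\to\psi(t)$ locally uniformly.
\end{lemma}

\begin{proof}
Fix $K$ and let $t\le K$. A mark lies in $[0,ts]$ with probability $t/\sigma$. For fixed $i$, the process $(B_i(ts))_{t\le K}$ therefore converges to $(\Pi_i(\theta_it))_{t\le K}$ in total variation, and $\E(B_i(ts)-1)_+\to e^{-\theta_it}-1+\theta_it$ uniformly. Let $I\to\infty$ so slowly that the sum of all these errors over $i\le I$ tends to $0$, and that $\sum_{i>I}d_i(d_i-1)/\sigma^2\to\theta_0^2$. Since the degrees are ordered, $d_I/\sigma\to0$.

Uniformly in $i>I$, both $\P(B_i(ts)=2)$ and $\E(B_i(ts)-1)_+$ equal $(1+o(1))\binom{d_i}2t^2/\sigma^2$. These numbers are uniformly small, and their sum tends to $\theta_0^2t^2/2$. The probability that some $i>I$ has three marks in $[0,Ks]$ is at most $K^3d_I/\sigma$. By the law of rare events, the repeats of these letters converge to the jumps of $\Pi_0(\theta_0^2t^2/2)$, independently of the first $I$ letters.

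This proves the convergence of $\rho$, and that of the repeats when they are located by their marks. Since $s\to\infty$, we have $B(ts)/s\to t$ locally uniformly in probability. Marks may thus be replaced by positions.
\end{proof}

Passing to the limit in (\ref{rho2}) gives $\psi(t)\ge t/12$ for $t\ge1$. By Fatou's lemma, (\ref{mgf}) holds for $X=R_\theta(t)$. Thus $R_\theta(t)$ has variance at most $C\psi(t)$, and $\P(R_\theta(t)<\psi(t)/2)\le e^{-c\psi(t)}$. For $t\ge1$ we deduce
\[
\E\Big|\frac1{1+R_\theta(t)}-\frac1{\psi(t)}\Big|\le C\psi(t)^{-3/2}\le Ct^{-3/2}.
\]
So the integral in (\ref{limit}) converges absolutely almost surely.

\medskip
\noindent{\it Convergence in distribution.} Fix $K\ge A^2$. Eventually $Ks<n$, and then (\ref{rec}) gives
\begin{equation}\label{land}
\lfloor Ks\rfloor-R(\lfloor Ks\rfloor)\le Y_{\nu_K}\le Ks .
\end{equation}
The variable $R(\lfloor Ks\rfloor)$ is tight by Lemma \ref{birthday}. For $\nu_K\le k<H$, consider the sum of $1/(1+R(j))$ over the positions $Y_{k+1}\le j<Y_k$. By (\ref{rec}), it equals $1$ if none of these positions is a repeat. In any case it lies between $1$ and $1+R(\lfloor Ks\rfloor)$. Hence
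\[
\Big|H-\nu_K-\sum_{1\le j<Y_{\nu_K}}\frac1{1+R(j)}\Big|\le R(\lfloor Ks\rfloor)^2 ,
\]
and Lemma \ref{birthday} yields
\begin{equation}\label{last}
\frac{H-\nu_K}s\dd\int_0^K\frac{dt}{1+R_\theta(t)} .
\end{equation}
On $[s,Ks]$, the steps of $g$ have size $\rho(y)=\psi(y/s)+o(1)$. The number of iterations that bring $Ks$ into $[0,s]$ is therefore $s\int_1^Kdt/\psi(t)+o(s)$. With (\ref{mtau}), this gives
\begin{equation}\label{DK}
D_K:=\frac{\tau(n)-\tau(Ks)}s=\frac ms-\int_1^K\frac{dt}{\psi(t)}+o(1).
\end{equation}
Finally, Lemma \ref{key} with $u=\sqrt K$ shows that
\begin{equation}\label{first}
\P\big(|\nu_K/s-D_K|>1/s+CK^{-1/8}\big)\le e^{-\sqrt K}.
\end{equation}
We combine (\ref{last}), (\ref{DK}) and (\ref{first}), and let $K\to\infty$. The standard approximation theorem \cite[Theorem 3.2]{BIL} gives (\ref{limit}). Since $D_K\ge0$, we also learn from (\ref{DK}) that
\begin{equation}\label{liminf}
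\liminf m/s\ge J .
\end{equation}

\medskip
\noindent{\it Exponential moments.} By Lemma \ref{birthday}, for every $x>0$,
\[
p_{\lfloor xs\rfloor}\longrightarrow\pi(x):=\P(R_\theta(x)=0)=e^{-\theta_0^2x^2/2}\prod_{i\ge1}(1+\theta_ix)e^{-\theta_ix}.
\]
We have $\pi(x)\ge e^{-x^2/2}$. By monotone convergence, $-x^{-1}\log\pi(x)\to\lambda_\theta$ as $x\to\infty$.

One of the $d_i$ is zero, so the $p_j$ are the elementary symmetric means of $n-1$ non-negative numbers. By Newton's inequalities they form a log-concave sequence, whence $p_{j+l}\le p_jp_l$. Let $0<\lambda<\lambda'<\lambda_\theta$, and fix $x$ with $\pi(x)<e^{-\lambda'x}$. Eventually $p_j\le e^{\lambda'x-\lambda'j/s}$ for all $j$. The first bound in (\ref{sharp}) then shows that $e^{\lambda(H-m)/s}$ is uniformly integrable. For $\lambda\le0$, uniform integrability follows from (\ref{tails}). This settles the case $\lambda<\lambda_\theta$.

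The second bound in (\ref{sharp}) gives, in the limit,
\[
\P\big(Z_\theta\ge x-C\log(3+x^2)\big)\ge\pi(x)/2 .
\]
So $Z_\theta$ is unbounded, and $\E\,e^{\lambda Z_\theta}=\infty$ for $\lambda>\lambda_\theta$. Fatou's lemma settles this case.

\medskip
\noindent{\it The Brownian case.} Suppose $\max d_i=o(\sigma)$. Then $\sigma\to\infty$, and $s\to\infty$ because $\sigma^2\le n\max d_i$. Thus (\ref{hyp}) holds with $\theta_0=1$, and $\psi(t)=t^2/2$, $J=2$, $\lambda_\theta=\infty$.

To identify $Z_\theta$, it suffices to examine one example. For binary trees, where all $d_i\in\{0,2\}$, we have $s\sim\sqrt n$ and $\rho(y)\ge y^2/(2s^2)$. So (\ref{mtau}) and (\ref{slope}) give $m\le2s+1$, and $m/s\to2$ by (\ref{liminf}). It is classical that binary trees with $n$ vertices, rescaled by $n^{-1/2}$, converge to the Brownian tree, and that $H/\sqrt n\dd2\max\e$ for them \cite{ALD,FO}. Hence $Z_\theta$ has the law of $2\max\e-2$. This proves (\ref{brown}) and (\ref{ident}).~$\Box$

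\subsection{From heights to trees: proof of Theorem \ref{T3}}

The rooted Gromov--Hausdorff space is complete and separable, so (ii) implies (i). For the other implications we approximate $T$ by its pruned subtrees, in the spirit of \cite{EPW}.

Assume that (iii) fails. By (\ref{DK}) and (\ref{liminf}), there are $\varepsilon>0$ and a subsequence along which $\liminf D_K\ge2\varepsilon$ for every $K$. For large fixed $K$, (\ref{first}) shows that eventually $\P(\nu_K>\varepsilon s)\ge3/4$. On this event, with $r=\lfloor\varepsilon s\rfloor$, we have $Y_r>Ks$. By (\ref{rec}), the tree $T^{(r)}$ then has more than $R(\lfloor Ks\rfloor)$ leaves. Each of these leaves has a descendant $r$ generations later in $T$, and these descendants are at mutual distances at least $2r$. Now $R(\lfloor Ks\rfloor)\dd R_\theta(K)$, which tends to infinity in probability with $K$. The maximal size of an $\varepsilon$-separated subset of $s^{-1}T$ is therefore not tight, and (i) fails.

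Assume (iii). The distance between $s^{-1}T$ and $s^{-1}T^{(\nu_K)}$ is at most $\nu_K/s$. By (\ref{DK}) and (\ref{first}), for every $\varepsilon>0$,
\begin{equation}\label{approx}
\lim_{K\to\infty}\limsup\P(\nu_K/s>\varepsilon)=0 .
\end{equation}
Fix $K$. Since $\{\nu_K=k\}\in\CF_k$, property (\ref{markov}) shows that $T^{(\nu_K)}$ is uniform given its degrees. By (\ref{land}), its size divided by $s$ tends to $K$ in probability. The finite list of its degrees larger than $1$ is determined by the ranks of the repeats among the first $Y_{\nu_K}-1$ letters. By Lemma \ref{birthday}, this list has a limit law depending only on $\theta$ and $K$.

A uniform tree with given degrees can be built in two independent steps. First take a uniform tree on the vertices that do not have exactly one child. Then distribute the remaining vertices along its edges, and along a stem attached to its root, according to a uniform weak composition. In our case the lengths of these chains, divided by $s$, converge to $K$ times a uniform point of a simplex. So $s^{-1}T^{(\nu_K)}$ converges in distribution to a limit depending only on $\theta$ and $K$. By (\ref{approx}), the laws of $s^{-1}T$ form a Cauchy sequence for the Prokhorov metric. Their limit is the limit of the preceding laws as $K\to\infty$. This proves (ii).

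We come to the last assertion. If $\max d_i=o(\sigma)$ and $m/s\to2$, then (\ref{hyp}) and (iii) hold with $\theta_0=1$. The limit is the same as for binary trees, namely the Brownian tree.

Conversely, suppose that $s^{-1}T$ converges to the Brownian tree. Then $H/s\dd2\max\e$, whose law is continuous and has unbounded support. As $H/s$ is a multiple of $1/s$ and is at most $\sigma$, both $s$ and $\sigma$ tend to infinity. Take any subsequence satisfying (\ref{hyp}). Lemma \ref{leaf} gives, as $x\to\infty$,
\[
\P(2\max\e\ge x)\ge\pi(x)=\exp\big(-\theta_0^2x^2/2-o(x^2)\big).
\]
The left side is equivalent to $2x^2e^{-x^2/2}$ by Chung's formula \cite{CHU}. Hence $\theta_0=1$ for every such subsequence, which means that $\max d_i=o(\sigma)$. Then (iii) gives $m/s\to2$.~$\Box$

\subsection{From prescribed degrees to Galton--Watson trees}

We prove Corollary \ref{C4}. Let $\xi$ have the offspring distribution and fix $\varepsilon\in(0,\min(\gamma,1))$. Constants may now depend on both. By the cycle lemma, the degrees of the conditioned tree, listed in random order, are distributed as $n$ independent copies of $\xi$ conditioned on their sum $S_n$ being $n-1$. This event has probability at least $c/\sqrt n$ by the local limit theorem. Given the degrees, the tree is uniform.

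For the upper bound, choose $M$ with $\E(\xi(\xi-1){\bf 1}_{\xi\le M})>\gamma-\varepsilon$. By Hoeffding's inequality, outside an event of probability at most $Ce^{-cn}$,
\[
\sum_{i:\,d_i\le M}d_i(d_i-1)\ge(\gamma-\varepsilon)n .
\]
For such degrees, $s\le C\sqrt n$. At least $cn$ vertices have two or more children, so $\rho(y)\ge cy^2/n$. From (\ref{rho2}), (\ref{mtau}) and (\ref{slope}) we get
\[
m\le1+12s\log_+(\sqrt n/s)+C\sqrt n\le C\sqrt n .
\]
We may thus apply (\ref{sharp}) with $j=\lfloor(x-C)\sqrt n\rfloor$, the case $p_j=0$ being trivial. Let $z=nj/(n-1)$, which is $o(n)$. The median argument in the proof of Lemma \ref{conc} gives
\[
p_j\le2\prod_i\P(B_i(z)\le1)\le2\exp\Big(-\sum_{i:\,d_i\le M}\P(B_i(z)=2)\Big)\le e^{-(\gamma-\varepsilon-o(1))x^2/2}.
\]
Since $x^2=o(n)$, the exceptional event is negligible. Letting $\varepsilon\to0$ proves the upper bound.

For the lower bound, the local limit theorem and dominated convergence give
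\[
\E\,\frac{\sigma^2}n=\sum_kk(k-1)\P(\xi=k)\,\frac{\P(S_{n-1}=n-1-k)}{\P(S_n=n-1)}\longrightarrow\gamma .
\]
By Markov's inequality, $\sigma^2\le(\gamma+\varepsilon)n$ with probability at least $c$. Fix such degrees, and let $j=\lceil x\sqrt n\rceil$ and $z=(1+\varepsilon)j$. There are $\sigma^2/2$ pairs of marks belonging to a common letter, and $R(B(z))=0$ when no such pair lies in $[0,z]$. The inequalities of Harris and Chernoff give
\[
p_j\ge\P\big(R(B(z))=0\big)-\P(B(z)<j)\ge(1-z^2/n^2)^{\sigma^2/2}-e^{-cj}.
\]
As $x^2=o(j)$, the right side is at least $\exp(-(1+o(1))(1+\varepsilon)^2(\gamma+\varepsilon)x^2/2)$. We apply the first inequality of Lemma \ref{leaf} and let $\varepsilon\to0$.~$\Box$

\end{document}
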